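# Watermarks That Cannot Be Removed Without Removing the Poison

Claude

*Autonomous unpublished manuscript*

## Abstract

Data owners poison their own datasets to prove ownership or to block unlicensed training, and watermarks have been proposed to mark such releases. A mark is worth little if it can be stripped while the poison keeps working. We determine when this can be prevented. Say that a poison *survives at level* $k$ in a model if the model responds to the owner's secret poison, but responds to a freshly generated one with probability at most $e^{-k}$. We show that a Gaussian watermark of relative size $\epsilon$ identifies one of any $c$ colluding recipients, at false alarm rate $\omega$, whenever the poison survives at level
$$k\ge(1+o(1))\,\frac{c^2}{\epsilon^2}\log\frac1\omega .$$
The removal attack, the learning algorithm, the architecture and the poisoning objective are arbitrary, and the bound does not depend on the dimension. For Gaussian poisons, no scheme improves this threshold, even in the leading constant. If the surviving poison tolerates a constant amount of noise, a polynomial-time black-box detector attains the threshold up to a constant factor.

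## 1 Introduction

Data poisoning has become a tool of data owners as well as attackers. A backdoor planted in a dataset can later show that a model was trained on it [2], and an availability attack can make the dataset useless to unlicensed trainers [3]. Zhu, Yu and Gao [1] argued that such releases should carry a watermark. They proposed *post-poisoning* and *poisoning-concurrent* watermarking, and gave lengths that suffice for detection on unmodified data.

Released data rarely stays unmodified. In Appendix E of [1], masking, adversarial noise and diffusion purification all defeat the detector. In each experiment the poison is damaged too, and the authors argue that a watermark is no longer needed once its poison is gone. They leave necessary conditions and more robust designs open. Their argument raises the question we study:

> *Can a watermark be bound to a poison so that every way of removing the watermark also removes the poison?*

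The usual robustness theorems do not answer this, because they require the attacked data to stay close to the release. An attacker can keep a poison without keeping any data. It can train a model, distill the backdoor into new images and train again. It can also combine copies issued under different keys. All we know about the final model is that the poison still works on it.

In this paper, we show that this knowledge is enough. In Section 4.1, we add Gaussian noise to the poison, or to its random seed, and keep an inner-product detector. The vector tested against the key is read from the suspect model. For every attack, with high probability,
$$\text{some colluder's watermark } z\text{-score}\ \ge\ \frac{\epsilon}{c}\times\text{the poison's } z\text{-score}\ -\ O(1),$$
where the poison's $z$-score is $\sqrt{2k}$.

This detector integrates over the set of poisons to which the model responds. That set is exponentially small and has no assumed structure, so direct sampling takes exponential time. In Section 4.2, we give a polynomial-time detector for poisons that survive with some tolerance to noise. It lets the seed diffuse, pushes it back whenever the model is about to stop responding, and correlates the average push with the keys.

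In Section 5, we prove necessary conditions. The factor $\epsilon/c$ is optimal among all schemes. At any fixed level $k$ and fixed budgets, the watermarking length must be linear in the dimension. A detector that holds only the key of an additive watermark can be evaded. Finally, concurrent watermarking works for every randomized poison generator, whereas post-poisoning watermarking of smaller amplitude fails for sign-valued poisons.

## 2 Related Work

**Data poisoning and dataset watermarking.** Radioactive data [4] and data taggants [5] provide ownership tests with valid $p$-values. Our level $k$ is the negative logarithm of such a $p$-value. Huang, Chaudhuri and Wang [6] prove black-box detection guarantees, but exclude fully adversarial transformations. RaMark [7] is close to our work in aim: it proves that a tabular watermark persists when the attacker approximately preserves the data distribution in Wasserstein distance. We impose no such constraint. Zhang et al. [8] rule out strong watermarking against attackers with quality and perturbation oracles. There is no conflict with our result, since what our attacker must preserve is tied to the owner's secret.

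**Fingerprinting.** Gaussian fingerprints go back to Cox et al. [9]. Their resistance to collusion under distortion constraints is studied in [10, 11]. The codes of Boneh and Shaw [12] and Tardos [13] use a marking assumption instead, which neural networks can violate [14]. The order $c^2\log(1/\omega)$ is familiar from these works as a code length. We show that it also governs the evidence left in an arbitrary output, with neither assumption.

**Tracing attacks.** Fingerprinting lemmas show that accurate estimators correlate with their samples [15, 16, 17]. Lyu and Talwar [18] give a geometric treatment through the divergence theorem. In these results the output is an estimate, which itself supplies the direction to test. Our detector must find a direction from a set. Feldman, Kornowski and Lyu [19] allow arbitrary outputs and show that learning forces memorization, measured by mutual information. This does not by itself give a test that identifies a particular sample.

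**Techniques.** We use Knothe's rearrangement [20] in Gaussian space, as Talagrand did [21], together with McCann's interpolation [22]. The efficient detector is inspired by Ledoux's semigroup approach to isoperimetry [23]. Its analysis uses Jarzynski's relation [24] in the Feynman–Kac form of Hummer and Szabo [25]. The attack in our lower bound is the classical noisy average [11, 15], analyzed with Gaussian trade-off functions [26].

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, and $\Phi$ for the standard normal distribution function. For $\omega<1/2$, let $t_\omega=\Phi^{-1}(1-\omega)$. Then $t_\omega\le\sqrt{2\log(1/\omega)}$, and the ratio of the two sides tends to 1 as $\omega\to0$. All maps and tests are assumed jointly measurable.

### 3.1 Data Poisoning

A *poison generator* is a map $G:\mathbb R^n\to\mathbb R^d$. The owner draws a secret seed $\theta\sim\gamma$ and obtains the poison $\delta^p=G(\theta)$. This vector may be a backdoor trigger, or a list of class-wise or sample-wise perturbations. The clean data is fixed and may be known to everyone.

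An *activity test* assigns to each model $\mathcal F$ the set $A_{\mathcal F}\subseteq\mathbb R^n$ of seeds whose poison works on it. For a backdoor, $x\in A_{\mathcal F}$ may mean that the trigger $G(x)$ has attack success rate at least 50%. For an availability attack, it may mean that $\mathcal F$ is accurate on data carrying the shortcut $G(x)$. Our positive results hold for every test.

**Definition 3.1 (Survival).** The poison *survives at level $k$* in $\mathcal F$ if $\theta\in A_{\mathcal F}$ and $\gamma(A_{\mathcal F})\le e^{-k}$.

The second condition is needed because a model that responds to every trigger can be built without seeing the release.

### 3.2 Watermarking

Fix $\epsilon>0$ and a 1-Lipschitz map $g$ from $\mathbb R^n$ to a Euclidean space. For each recipient $j$, draw an independent standard Gaussian key $\zeta_j$ and set
$$z_j=g(\theta)+\epsilon\zeta_j .$$
Recipient $j$ receives a dataset poisoned with a copy $\delta_j$ computed from $z_j$. Thus the watermark appears exactly where the poison does. The keys stay with the detector.

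**Post-poisoning watermarking.** If $G$ is $\Lambda$-Lipschitz, take $g=G/\Lambda$ and $\delta_j=\delta^p+\epsilon\Lambda\zeta_j$. A third party can do this without the seed. The copy may be clipped to the poisoning budget $[-\epsilon_p,\epsilon_p]^d$ without affecting our detection guarantees. For example, a uniform poison on this cube has $G(x)_i=\epsilon_p(2\Phi(x_i)-1)$ and $\Lambda=\epsilon_p\sqrt{2/\pi}$.

**Poisoning-concurrent watermarking.** For arbitrary $G$, take $g(x)=x$ and $\delta_j=G(\theta_j)$, where $\theta_j=z_j/\sqrt{1+\epsilon^2}$.

### 3.3 Threat Model

An *attack* by a fixed coalition $C$ is any randomized map from the coalition's copies to a model $\mathcal F$. It includes all purification, regeneration and training, and has unlimited computing power. In our positive results we even give it the vectors $(z_j)_{j\in C}$. A *detector* knows $\theta$ and the keys, examines $\mathcal F$, and flags a set of recipients. It knows neither $C$ nor the attack.

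**Definition 3.2 (Inseparability).** A scheme is *$(k,c,\omega,\beta)$-inseparable* if, for every activity test, it has a detector with two properties.

1. If $\mathcal F$ is produced from $\theta$ and the copies of recipients other than $j$, then $j$ is flagged with probability at most $\omega$.
2. For every attack with $|C|\le c$, the probability that the poison survives at level $k$ and no member of $C$ is flagged is at most $\beta$.

Property 1 must hold against a party who knows the poison. A detector therefore cannot satisfy it by testing for the poison alone.

Our main detectors compute a vector $v$ with $|v|\le1$, without using the keys, and flag $j$ when $\langle\zeta_j,v\rangle>t_\omega$. Property 1 is then immediate, since in its setting $\zeta_j$ is independent of $v$.

## 4 Soundness of Watermarking under Removal

### 4.1 General Version

Proofs for this subsection are in Appendix B.1.

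**Theorem 4.1 (Inseparability).** Let $c\ge1$, $\epsilon>0$, $\beta\in(0,1)$ and $k>\log2$, and suppose that
$$\Delta:=\epsilon\sqrt{2(k-\log2)}-\sqrt{2(c+\epsilon^2)\log(1/\beta)}>0 .$$
There is an explicit vector $v=v(\theta,A_{\mathcal F})$ with $|v|\le1$ such that, for every attack with $|C|\le c$,
$$\mathbb P\Big(\text{the poison survives at level }k\ \text{ and }\ \sum_{j\in C}\langle\zeta_j,v\rangle\le\Delta\Big)\le\beta .$$
Hence both schemes are $(k,c,\omega,\beta)$-inseparable whenever $\Delta\ge c\,t_\omega$.

**Remark 4.2.** For $c=1$, $\epsilon=1/2$, $\omega=10^{-6}$ and $\beta=0.01$, the level $k=134$ suffices in every dimension.

**Remark 4.3.** Suppose the attacker also obtains $b$ adaptively chosen bits about $\theta$, for instance by asking whether the poison still works. Then $\beta$ is replaced by $2^b\beta$. Indeed, fixing the answers in advance gives $2^b$ ordinary attacks, and a union bound applies.

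In the concurrent scheme, one may care about the poison that was actually shipped, $G(\theta_j)$, rather than $G(\theta)$. The guarantee covers this case too.

**Corollary 4.4 (Poisoning-concurrent watermarking).** Let $G$ be arbitrary. Each copy $\delta_j$ has the same law as $\delta^p$, so on its own it is exactly as effective against every learner. If $\Delta\ge c\,t_\omega$, there is a detector with Property 1 such that, for every attack with $|C|\le c$,
$$\mathbb P\big(\gamma(A_{\mathcal F})\le\omega e^{-k},\ \ \theta_j\in A_{\mathcal F}\text{ for some }j\in C,\ \text{ and no member of $C$ is flagged}\big)\le\beta .$$

### 4.2 Polynomial-Time Version

We now allow the detector only *membership queries*: it may run the activity test on seeds of its choice. For $t\ge0$, let $\sigma_t=\sqrt{1-e^{-2t}}$ and
$$P_tf(x)=\mathbb E_{\xi\sim\gamma}\,f(e^{-t}x+\sigma_t\xi).$$

**Definition 4.5 (Noise-tolerant survival).** The poison *survives at level $k$ with tolerance $\tau$* if $\gamma(A_{\mathcal F})\le e^{-k}$ and $P_t\mathbf 1_{A_{\mathcal F}}(\theta)\ge1/2$ for all $t\in[0,\tau]$.

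This asks that noisy versions of the trigger work at least half of the time. It does not require the model to be continuous.

**Theorem 4.6 (Black-box detection).** For every $\tau\in(0,1]$ there is a constant $C_\tau$ with the following property. Let $\epsilon\le1$ and $\omega,\beta\le1/4$, and suppose that
$$\epsilon\sqrt k\ \ge\ C_\tau\Big(c\sqrt{\log(1/\omega)}+\sqrt c\,\log(1/\beta)\Big).$$
There is a randomized detector with Property 1 such that, for every attack with $|C|\le c$, the probability that the poison survives at level $k$ with tolerance $\tau$ and no member of $C$ is flagged is at most $\beta$.

The detector uses $C_\tau\,\mathrm{poly}(n,d,k)$ membership queries, Gaussian samples and arithmetic operations. It also uses two evaluations of $g$ and one inner product per recipient.

**Remark 4.7.** Polynomially many independent samples cannot distinguish a set of measure $e^{-k}$ from one of measure $e^{-\sqrt k}$. The detector nevertheless obtains a signal of order $\sqrt k$, by following a diffusion that is pushed toward the set.

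The proof is in Appendix B.2.

## 5 Necessary Conditions for Inseparability

In this section a *scheme* is any joint law of the seed, the keys and the copies $\delta_j$, with any detector. The copies may depend on the poison and on each other. Proofs are in Appendix B.3.

A family of schemes indexed by $d$ has *relative size at most $\epsilon$* if, for each $j$, the angle between $\delta_j$ and $\delta^p$ is at most $\arctan\epsilon+o(1)$ with probability $1-o(1)$ as $d\to\infty$. For the Gaussian poison $G(x)=x$, both schemes of Section 3.2 (without clipping) have relative size $\epsilon$.

**Theorem 5.1 (Removal attack).** Suppose that, after rescaling, $\delta^p$ has i.i.d. coordinates of variance 1 with $\mathbb E e^{t\delta^p_i}\le e^{t^2/2}$ for all $t$. This includes Gaussian, uniform and random sign poisons. Fix $k,c,\omega$ and $r\ge0$. There is an activity test such that every family of schemes with relative size at most $\epsilon$ and Property 1 admits an attack by $c$ recipients for which, as $d\to\infty$:

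1. the poison survives at level $k$ with probability at least $\Phi(r)-o(1)$;
2. each colluder is flagged with probability at most $\Phi\big(\frac{\epsilon}{c}(\sqrt{2k}+r)-t_\omega\big)+o(1)$.

For Gaussian poisons, the same holds for survival with tolerance $\tau$, with $e^\tau\sqrt{2k}$ in place of $\sqrt{2k}$.

**Corollary 5.2 (Exact threshold).** Fix $c$, $\epsilon$ and $\beta<1/4$, and consider Gaussian poisons. Let $k^*$ be the infimum of those $k$ for which some family of relative size at most $\epsilon$ is $(k,c,\omega,\beta)$-inseparable for all large $d$. Then
$$k^*=(1+o(1))\,\frac{c^2}{\epsilon^2}\log\frac1\omega\qquad(\omega\to0).$$

**Remark 5.3.** For uniform poisons, the unclipped post-poisoning scheme has relative size $\epsilon\sqrt{6/\pi}$. Its threshold is therefore asymptotically within a factor $6/\pi<2$ of optimal. For fixed $\tau$ and $\beta$ and small $\omega$, Theorem 4.6 is optimal up to a constant factor.

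**Remark 5.4.** A watermark of length $q$ and amplitude $\epsilon_w$ has norm at most $\epsilon_w\sqrt q$. With fixed budgets, every length $q=o(d)$ gives relative size zero. This includes the lengths $\Theta(\sqrt d/\epsilon_w)$ and $\Theta(1/\epsilon_w^2)$ of [1]. By Theorem 5.1, such watermarks can be removed while the poison survives at any fixed level.

The last result explains why our detector knows the poison, and why the post-poisoning scheme needs an assumption on $G$.

**Proposition 5.5.** Suppose a single recipient receives $\delta^p+\delta^w$, where $\|\delta^w\|_\infty\le\epsilon_w<\epsilon_p$. In each case below there are an activity test and an attack for which the poison always survives at the stated level, while a detector with Property 1 flags the recipient with probability at most $\omega$.

1. The poison is uniform on $[-\epsilon_p,\epsilon_p]^d$, the pair consisting of the key and $\delta^w$ is independent of it, and the detector sees only the key and the model. The level is $d\log(\epsilon_p/\epsilon_w)$.
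2. The poison is uniform on $\{\pm\epsilon_p\}^d$, and the scheme and detector are arbitrary. The level is $d\log2$.

## 6 Conclusion

A watermark can be bound to a poison against every removal attack. The evidence for the watermark is at least about $\epsilon^2/c^2$ times the evidence for the poison, and this ratio is optimal. For noise-tolerant poisons, a constant fraction of that evidence can be collected in polynomial time.

**Limitations and future work.** We do not prove that a poison survives, only that the watermark does whenever the poison does. Our detectors need the seed and a model, so they complement the per-sample detector of [1]. We measure watermark size in Euclidean terms rather than entrywise. The constant $C_\tau$ from our proof is very large, and we have not run experiments. Whether polynomial-time detection is possible without noise tolerance remains open.

## Appendix A: Symbol Table

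| Notation | Meaning |
|---|---|
| $\theta$, $\delta^p=G(\theta)$ | secret seed and poison |
| $\zeta_j$, $z_j$, $\delta_j$ | key, marked vector and copy for recipient $j$ |
| $\epsilon$ | watermark size |
| $A_{\mathcal F}$ | seeds whose poison works on $\mathcal F$ |
| $k$, $\tau$ | survival level and noise tolerance |
| $c$ | bound on the coalition size |
| $\omega$, $\beta$ | false alarm and miss probabilities |
| $\varphi$ | standard Gaussian density in the relevant dimension |

## Appendix B: Proofs

### B.1 Proofs of Results in Section 4.1

Say that a map $T:\mathbb R^n\to\mathbb R^n$ *expands by* a function $J>0$ if
$$\int\phi(Tx)J(x)\,d\gamma(x)=\int\phi\,d\gamma\qquad\text{for all measurable }\phi\ge0 .$$
The first lemma shows that a map which expands strongly at $\theta$, while moving it only a little, reveals a colluder.

**Lemma B.1.** Assign to each model $\mathcal F$ a map $T_{\mathcal F}$ that expands by $J_{\mathcal F}$, and put $y=g(\theta)-g(T_{\mathcal F}\theta)$. For every attack with $|C|\le c$ and every $\ell>0$, with probability at least $1-e^{-\ell}$,
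$$\frac1\epsilon\sum_{j\in C}\langle\zeta_j,y\rangle>\log J_{\mathcal F}(\theta)-\frac{c|y|^2}{2\epsilon^2}-\ell .$$

*Proof.* Let $p(z\mid x)$ be the Gaussian density of $z=(z_j)_{j\in C}$ given $\theta=x$. Let $K(d\mathcal F\mid z)$ be the attack. Since $K$ does not depend on $x$, we may integrate over $x$ first:
$$\mathbb E\Big[J_{\mathcal F}(\theta)\frac{p(z\mid T_{\mathcal F}\theta)}{p(z\mid\theta)}\Big]
=\iiint J_{\mathcal F}(x)\,p(z\mid T_{\mathcal F}x)\,d\gamma(x)\,K(d\mathcal F\mid z)\,dz
=\iint p(z\mid x)\,d\gamma(x)\,dz=1 .$$
Because $z_j-g(T_{\mathcal F}\theta)=\epsilon\zeta_j+y$,
$$\log\frac{p(z\mid T_{\mathcal F}\theta)}{p(z\mid\theta)}=-\frac1\epsilon\sum_{j\in C}\langle\zeta_j,y\rangle-\frac{|C|\,|y|^2}{2\epsilon^2}.$$
Markov's inequality completes the proof. ∎

The next lemma is the pointwise form of displacement convexity for Knothe's map [20, 21, 22].

**Lemma B.2.** Let $h$ be a probability density with respect to $\gamma$, bounded above and below by positive constants. For every $\alpha\in(0,1)$ there is a map $T$ that expands by a function $J$ satisfying, for all $x$,
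$$\log J(x)\ge\alpha\log h(x)+\frac{1-\alpha}{2\alpha}|Tx-x|^2 .$$

*Proof.* Let $h_i(x_1,\dots,x_i)$ be the Gaussian average of $h$ over the last $n-i$ coordinates, so that $h_0=1$ and $h_n=h$. Define
$$R_i(x)=\Phi^{-1}\Big(\int_{-\infty}^{x_i}\frac{h_i(x_{<i},t)}{h_{i-1}(x_{<i})}\varphi(t)\,dt\Big),\qquad
R_i'(x)=\frac{h_i(x_{\le i})}{h_{i-1}(x_{<i})}\cdot\frac{\varphi(x_i)}{\varphi(R_i(x))}.$$
For fixed $x_{<i}$, the map $x_i\mapsto R_i(x)$ is an increasing, locally Lipschitz bijection of $\mathbb R$. Its derivative is $R_i'$ almost everywhere. Put
$$Tx=(1-\alpha)x+\alpha R(x),\qquad J(x)=\frac{\varphi(Tx)}{\varphi(x)}\prod_{i=1}^n\big(1-\alpha+\alpha R_i'(x)\big).$$
One-dimensional substitutions in $x_n,x_{n-1},\dots,x_1$, in this order, show that $T$ expands by $J$.

We have $1-\alpha+\alpha R_i'\ge(R_i')^\alpha$ and $\prod_iR_i'=h(x)\varphi(x)/\varphi(R(x))$. Therefore
$$\log J\ge\alpha\log h+\tfrac12\big((1-\alpha)|x|^2+\alpha|R|^2-|Tx|^2\big)=\alpha\log h+\tfrac12\alpha(1-\alpha)|R-x|^2 .$$
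Finally, $|Tx-x|=\alpha|R-x|$. ∎

*Proof of Theorem 4.1.* Set
$$k'=k-\log2,\qquad \ell=\log(1/\beta),\qquad N=1+c/\epsilon^2,\qquad \alpha=\sqrt{\ell/(Nk')}.$$
Then $D:=\sqrt{k'}-\sqrt{N\ell}=\Delta/(\epsilon\sqrt2)$ is positive, which gives $\alpha<1/N<1$. Apply Lemma B.2 with
$$h=\frac{1+e^k\mathbf 1_{A_{\mathcal F}}}{1+e^k\gamma(A_{\mathcal F})}.$$
Let $y=g(\theta)-g(T\theta)$, and let $v=y/|y|$, with $v=0$ if $y=0$.

If the poison survives at level $k$, then $\log h(\theta)\ge k'$. Also $|y|\le|T\theta-\theta|$. By Lemmas B.1 and B.2, outside an event of probability $\beta$, survival implies
$$\frac1\epsilon\sum_{j\in C}\langle\zeta_j,y\rangle>\alpha k'-\ell+\frac{|y|^2}{2}\Big(\frac1\alpha-N\Big)
=D\Big(\sqrt{\frac\ell N}+\frac{|y|^2}{2}\sqrt{\frac N\ell}\Big)\ge\sqrt2\,D\,|y| .$$
The strict inequality forces $y\ne0$. Multiplying by $\epsilon/|y|$ gives $\sum_{j\in C}\langle\zeta_j,v\rangle>\Delta$. If $\Delta\ge c\,t_\omega$, some term exceeds $t_\omega$. ∎

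*Proof of Corollary 4.4.* The first claim holds because $\theta_j\sim\gamma$. For the second, define
$$A'_{\mathcal F}=\Big\{x:\ \mathbb P_{\zeta\sim\gamma}\Big(\frac{x+\epsilon\zeta}{\sqrt{1+\epsilon^2}}\in A_{\mathcal F}\Big)>\omega\Big\}.$$
By Markov's inequality, $\gamma(A'_{\mathcal F})\le\gamma(A_{\mathcal F})/\omega$.

If $\theta\in A'_{\mathcal F}$, run the detector of Theorem 4.1 with the test $A'$. Otherwise, flag every $j$ with $\theta_j\in A_{\mathcal F}$. In the setting of Property 1, conditionally on $(\theta,\mathcal F)$, either branch flags $j$ with probability at most $\omega$.

On the event in the statement, the second branch would flag a colluder, so the first branch was taken. The poison then survives at level $k$ for $A'$, and Theorem 4.1 bounds the probability by $\beta$. ∎

### B.2 Proof of Theorem 4.6

Let $\mathcal Lf=\operatorname{div}\nabla f-\langle x,\nabla f\rangle$ be the generator of $P_t$. For a vector field $u$, write
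$$\mathcal Du(x)=\langle x,u(x)\rangle-\operatorname{div}u(x).$$
This is the rate at which the flow of $-u$ expands Gaussian measure. In view of Lemma B.1, we want a bounded field for which $\mathcal Du(\theta)$ is large.

Put $a_t=e^{-t}/\sigma_t$, $s=\tau/4$ and $a=a_s$. Note that $a>1$.

**Proposition B.3.** There are $\kappa,k_0>0$, depending only on $\tau$, with the following property. For every $k\ge k_0$ and every measurable $A\subseteq\mathbb R^n$ there is a smooth vector field $u$, depending only on $A$, $k$ and $\tau$, such that:

1. $|u|\le1$ and $\|\nabla u\|_{\rm HS}\le a$ everywhere.
2. If $\gamma(A)\le e^{-k}$ and $P_t\mathbf 1_A(\theta)\ge1/2$ for all $t\in[0,\tau]$, then $\mathcal Du(\theta)\ge\kappa\sqrt k$.
3. With probability $1-e^{-\ell}$, the vector $u(\theta)$ can be estimated to within $\varepsilon$ using $O_\tau(\mathrm{poly}(n,k,|\theta|,1/\varepsilon,\ell))$ membership queries and operations.

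*Proof.* **Step 1: constants.** Let $\Gamma=\frac32(a^2\lambda^2/2)^{1/3}$. Since $\Gamma$ is sublinear in $\lambda$, we can fix $\lambda\ge a^2$ so large that
$$e^{-\lambda s}\le\eta:=e^{-\Gamma}/16 .$$
For $t\ge s$, define
$$p_t=\Big(\frac{a^2e^{-2t}}{16\lambda}\Big)^{1/3},\qquad
\chi_t=2\lambda p_t=\frac{a^2e^{-2t}}{8p_t^2},\qquad
\psi_t=\exp\Big(-\int_s^t\chi_r\,dr\Big).$$
Then $p_t$ is decreasing, $p_t\le1/2$, and $e^{-\Gamma}\le\psi_t\le1$.

**Step 2: a potential.** Let $f=(1-P_{2s}\mathbf 1_A)^M$. We claim that the integer $M$ can be chosen, depending only on $\eta$, so that the hypotheses of part 2 imply
$$P_tf(\theta)\le\eta\qquad(0\le t\le2s).\tag{1}$$

By the Neyman–Pearson lemma for Gaussian shifts, $\Phi^{-1}\circ P_{2s}\mathbf 1_A$ is $a_{2s}$-Lipschitz. Put $Q(\xi)=P_{2s}\mathbf 1_A(e^{-t}\theta+\sigma_t\xi)$. Since $a_{2s}\sigma_t\le1$, the function $\Phi^{-1}\circ Q$ is 1-Lipschitz. Moreover $\mathbb EQ=P_{t+2s}\mathbf 1_A(\theta)\ge1/2$, so $\mathbb P(Q\ge1/4)\ge1/3$.

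The Gaussian isoperimetric inequality [27] says that the $R$-neighborhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+R)$. Hence
$$\mathbb P\big(\Phi^{-1}(Q)<\Phi^{-1}(1/4)-R\big)\le1-\Phi\big(\Phi^{-1}(1/3)+R\big).$$
So there is $q_0=q_0(\eta)>0$ with $\mathbb P(Q<q_0)\le\eta/2$. Any $M$ with $(1-q_0)^M\le\eta/2$ gives (1).

Define
$$V=k\int_0^\infty\lambda e^{-\lambda t}P_tf\,dt .$$
For every $A$, the function $V$ is smooth with bounded derivatives, and $0\le V\le k$. Integration by parts in $t$ gives
$$\mathcal LV=\lambda(V-kf)\le\lambda V.\tag{2}$$

Under the hypotheses of part 2, we have two further bounds:
$$P_sV(\theta)\le k(\eta+e^{-\lambda s})\le2\eta k,\qquad\int e^{-V}d\gamma\le(1+M)e^{-k}.\tag{3}$$
The first follows from (1) by splitting the integral at $t=s$. For the second, convexity gives $e^{-V}\le e^{-k}+(1-V/k)$, and $\int(1-V/k)\,d\gamma=\int(1-f)\,d\gamma\le M\gamma(A)$.

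**Step 3: the field, and part 1.** Let $Z_t$ be a standard Brownian motion. Starting from $X_0=x$, run
$$dX_t=(-X_t+b_t)\,dt+\sqrt2\,dZ_t,\qquad b_t=-\mathbf 1_{\{t\ge s\}}\nabla V(X_t).$$
Define
$$U(x)=\int_s^\infty\psi_te^{-t}\,\mathbb E_xb_t\,dt,\qquad u=\frac{U}{\sqrt{(1+\lambda)k}} .$$
For $t\ge s$, put $\mu(t)=\mathbb EV(X_t)$ and $B(t)=\int_s^t\mathbb E|b_r|^2dr$. Itô's formula and (2) give
$$\mu'+B'=\mathbb E\,\mathcal LV(X_t)\le\lambda\mu.\tag{4}$$
In particular, $B(t)\le k+\lambda k(t-s)$. The same bound holds conditionally on any value of $X_s$.

By the Markov property, $U=P_sY$, where $Y(y)=\int_s^\infty\psi_te^{-t}\,\mathbb E[b_t\mid X_s=y]\,dt$. With $B$ computed conditionally on $X_s=y$, Cauchy–Schwarz and integration by parts give
$$|Y(y)|^2\le\int_s^\infty e^{-t}B'(t)\,dt=\int_s^\infty e^{-t}B(t)\,dt\le(1+\lambda)k .$$
Thus $U$ is smooth and $|u|\le1$. Gaussian integration by parts gives
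$$\nabla U(x)=a\,\mathbb E\big[Y(e^{-s}x+\sigma_s\xi)\,\xi^{\top}\big].\tag{5}$$
Bessel's inequality, applied to each row, yields $\|\nabla U\|_{\rm HS}^2\le a^2(1+\lambda)k$. This proves part 1.

In Steps 4–6 we assume the hypotheses of part 2 and start the process at the fixed point $\theta$. Define $\xi_t=(X_t-e^{-t}\theta)/\sigma_t$. Taking the trace in (5), we obtain
$$\mathcal DU(\theta)=\int_s^\infty\psi_tS(t)\,dt,\qquad S(t):=e^{-t}\,\mathbb E\langle b_t,\theta-a\xi_s\rangle.\tag{6}$$

**Step 4: the push does work of order $k$.** Let $\nu_t=N(e^{-t}\theta,\sigma_t^2I)$ and $h_t=d\nu_t/d\gamma$. Then $\partial_th_t=\mathcal Lh_t$, and direct differentiation gives $\nabla\log h_t(X_t)=e^{-t}(\theta-a_t\xi_t)$. Define
$$W_t=V(X_s)+\int_s^t\langle b_r,\nabla\log h_r(X_r)\rangle\,dr,\qquad w(t)=\mathbb EW_t .$$
We use the following form of Jarzynski's relation: for all $\phi\ge0$,
$$\mathbb E\big[\phi(X_t)e^{-W_t}\big]\le\int\phi\,e^{-V}d\nu_t.\tag{7}$$

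To prove it, let $\tilde X$ be the diffusion with generator $\mathcal L_V=\mathcal L-\langle\nabla V,\nabla\rangle$. It is reversible with respect to $e^{-V}\gamma$. With $m_t=\langle\nabla V,\nabla\log h_t\rangle$, we have $\partial_th_t=\mathcal L_Vh_t+m_th_t$. By Itô's formula,
$$h_{t-r}(\tilde X_r)\exp\Big(\int_0^rm_{t-r'}(\tilde X_{r'})\,dr'\Big),\qquad 0\le r\le t-s,$$
is a nonnegative local martingale, and hence a supermartingale. Therefore
$$h_t(y)\ge\mathbb E_y\Big[h_s(\tilde X_{t-s})\exp\int_0^{t-s}m_{t-r}(\tilde X_r)\,dr\Big].$$
Multiply by $\phi(y)e^{-V(y)}$, integrate against $\gamma$, and reverse time on the right-hand side. This gives
$$\int\phi\,e^{-V}d\nu_t\ge\int e^{-V(y)}\,\mathbb E\Big[\phi(X_t)\exp\int_s^tm_r(X_r)\,dr\ \Big|\ X_s=y\Big]\,d\nu_s(y).$$
Since $X_s\sim\nu_s$, this is (7).

Apply Jensen's inequality to (7), first with $\phi=e^V$ and then with $\phi=1$. Using $\nu_t\to\gamma$ and (3), we get
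$$0\le\mu(t)\le w(t),\qquad\liminf_{t\to\infty}w(t)\ge k-\log(1+M).\tag{8}$$

**Step 5: comparing work with divergence.** By the definitions,
$$w'(t)=S(t)+e^{-t}\,\mathbb E\langle b_t,D_t\rangle,\qquad D_t:=a\xi_s-a_t\xi_t .$$
Let $\mathbb Q$ be the path law of the process started at $\theta$ with the drift $b$ removed. Under $\mathbb Q$, the vectors $\xi_s$ and $\xi_t$ are jointly Gaussian, each is standard, and their covariance is $(a_t/a)I$. Hence $D_t$ is independent of $X_t$ and has law $N(0,(a^2-a_t^2)I)$.

The vector $b_t=-\nabla V(X_t)$ is a function of $X_t$. So, for every $\alpha>0$,
$$\mathbb E_{\mathbb Q}\exp\big(\alpha\langle b_t,D_t\rangle-\tfrac12\alpha^2a^2|b_t|^2\big)\le1 .$$
By Girsanov's theorem, the true path law on $[0,t]$ has relative entropy $B(t)/4$ with respect to $\mathbb Q$. The Donsker–Varadhan inequality then gives
$$\mathbb E\langle b_t,D_t\rangle\le\frac{\alpha a^2}{2}B'(t)+\frac{B(t)}{4\alpha}.$$
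Choosing $\alpha=2p_te^t/a^2$, we obtain
$$w'\le S+p_tB'+\chi_tp_tB.\tag{9}$$

**Step 6: part 2.** Let $H=w+p_t(B+2\mu)$. Since $p_t$ decreases, (9), (4) and (8) give
$$H'\le S+2p_t(B'+\mu')+\chi_tp_tB\le S+2\lambda p_tw+\chi_tp_tB\le S+\chi_tH .$$
Thus $(\psi H)'\le\psi S$. By (3),
$$H(s)=(1+2p_s)P_sV(\theta)\le4\eta k=e^{-\Gamma}k/4 .$$
Integrating, and using (6), (8) and $H\ge w$, we find
$$\mathcal DU(\theta)\ge e^{-\Gamma}\big(k-\log(1+M)\big)-e^{-\Gamma}k/4\ge e^{-\Gamma}k/4$$
whenever $k\ge k_0:=2\log(1+M)$. This proves part 2 with $\kappa=e^{-\Gamma}/(4\sqrt{1+\lambda})$.

**Step 7: part 3.** We use the standard Girsanov analysis of a discretized diffusion [28]. Let $\mathsf t$ be exponential with rate $\lambda$, and let $\xi^0,\dots,\xi^M$ be independent standard Gaussians. Then $V(x)=k\,\mathbb E\,\Pi$, where
$$\Pi=\prod_{i=1}^M\mathbf 1\big\{e^{-2s}(e^{-\mathsf t}x+\sigma_{\mathsf t}\xi^0)+\sigma_{2s}\xi^i\notin A\big\}.$$
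Gaussian integration by parts gives
$$\nabla V(x)=k\,a_{2s}\,\mathbb E\big[e^{-\mathsf t}(\xi^1+\dots+\xi^M)\,\Pi\big].$$
This formula and a second differentiation bound $|\nabla V|$ and $\|\nabla^2V\|_{\rm op}$ by some $K=O_\tau(k)$. Average $N$ independent samples of the integrand and project onto the ball of radius $K$. This estimates $\nabla V(x)$ with $MN$ queries and mean squared error $O_\tau(k^2n/N)$.

Sample $X_s$ exactly. On a grid of mesh $\varrho\le1$ in $[s,t_1]$, replace $b_t$ by an estimate $\hat b_t$ made at the preceding grid point. Between grid points the equation is linear and can be sampled exactly. Along the simulated process, the mean squared movement within one step is $O(\varrho(n+|\theta|^2+K^2))$. Hence
$$\mathbb E|\hat b_t+\nabla V(X_t)|^2\le e_0:=O_\tau\big(k^2n/N+K^2\varrho\,(n+|\theta|^2+K^2)\big).$$

By Girsanov's theorem and Pinsker's inequality, the simulated and true path laws are within total variation distance $\sqrt{t_1e_0/8}$. The estimator $\int_s^{t_1}\psi_te^{-t}\hat b_t\,dt$ of $U(\theta)$ therefore has bias at most
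$$\sqrt{e_0}+K\sqrt{t_1e_0}+Ke^{-t_1}.$$
A logarithmic $t_1$ and polynomial $N$ and $1/\varrho$ make this at most $\varepsilon/2$. The estimator has norm at most $K$. Hoeffding's inequality in each coordinate shows that polynomially many independent runs suffice. ∎

*Proof of Theorem 4.6.* Put $\ell=\log(4/\beta)$ and $r=\epsilon/(2a\sqrt c)$. For large $C_\tau$, the hypothesis implies $k\ge\max(k_0,c,\ell)$. Let $u$ be the field of Proposition B.3 for $A_{\mathcal F}$, and let $Tx=x-ru(x)$.

Since $\|r\nabla u\|_{\rm HS}\le1/2$, the map $T$ is a diffeomorphism of $\mathbb R^n$. It expands by
$$J(x)=\frac{\varphi(Tx)}{\varphi(x)}\det(I-r\nabla u(x)).$$
For a matrix $E$ with $\|E\|_{\rm HS}\le1/2$, the power series of the logarithm gives $\log\det(I-E)\ge-\operatorname{tr}E-\|E\|_{\rm HS}^2$. Hence
$$\log J\ge r\,\mathcal Du-\tfrac12r^2-r^2a^2\ge r\,\mathcal Du-\tfrac32r^2a^2 .$$

Let $v=(g(\theta)-g(T\theta))/r$, so that $|v|\le1$. By Lemma B.1 and part 2, outside an event of probability $\beta/4$, survival with tolerance $\tau$ implies
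$$\sum_{j\in C}\langle\zeta_j,v\rangle>\epsilon\kappa\sqrt k-\frac32\epsilon ra^2-\frac{cr}{2\epsilon}-\frac{\epsilon\ell}{r}\ \ge\ \epsilon\kappa\sqrt k-a\sqrt c\,(1+2\ell).$$
For large $C_\tau$, the right-hand side is at least $c\,t_\omega+1$.

It remains to account for estimation. Each of the bounds
$$|\theta|\le\sqrt n+\sqrt{2\ell},\qquad\Big|\sum_{j\in C}\zeta_j\Big|\le R:=\sqrt c\,\big(\sqrt{n+d}+\sqrt{2\ell}\big)$$
fails with probability at most $\beta/4$. If the first fails, the detector flags nobody. Otherwise it computes an estimate $\hat u$ of $u(\theta)$ with accuracy $1/R$ and failure probability $\beta/4$, and projects $\hat u$ onto the unit ball. It then tests each key against
$$\hat v=\big(g(\theta)-g(\theta-r\hat u)\big)/r .$$

The vector $\hat v$ always has norm at most 1 and is computed without the keys, so Property 1 holds. Outside the four exceptional events, $|\hat v-v|\le1/R$, so the colluders' total score changes by at most 1. Some colluder is then flagged. The running time follows from part 3. ∎

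### B.3 Proofs of Results in Section 5

*Proof of Theorem 5.1.* Use linear backdoors. A model is a nonzero vector $y$, and
$$A_y=\{x:\langle y,G(x)\rangle\ge\sqrt{2k}\,|y|\}.$$
The Chernoff bound gives $\gamma(A_y)\le e^{-k}$.

Let $e=\delta^p/|\delta^p|$, $e_j=\delta_j/|\delta_j|$ and $\rho=(1+\epsilon^2)^{-1/2}$. The conclusion is continuous in $\epsilon$. After increasing $\epsilon$ by $o(1)$, we may therefore assume that the event
$$\mathcal E=\{\langle e_j,e\rangle\ge\rho\text{ for all }j\in C\}$$
has probability $1-o(1)$. With $b=\sqrt{2k}+r$ and a fresh standard Gaussian vector $\xi$, the coalition outputs
$$y=\frac b{c\rho}\sum_{j\in C}e_j+\xi .$$

On $\mathcal E$, we have $\langle y,e\rangle\ge b+\langle\xi,e\rangle$, and $\langle\xi,e\rangle$ is standard normal. By the law of large numbers, $|\delta^p|/|y|\to1$ in probability. This proves claim 1.

For claim 2, fix $j\in C$. Form $y'$ from $y$ by replacing $e_j$ with $\rho e$. This model does not use the copy of $j$. Let $\alpha$ be the probability that the detector flags $j$ on $y'$, conditionally on the seed, the keys and the copies. Property 1 gives $\mathbb E\alpha\le\omega$. On $\mathcal E$,
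$$|e_j-\rho e|^2=1-2\rho\langle e_j,e\rangle+\rho^2\le1-\rho^2=\rho^2\epsilon^2 .$$
So, conditionally, $y$ and $y'$ are Gaussians with identity covariance whose means differ by at most $b\epsilon/c$. By the Neyman–Pearson lemma, $j$ is flagged on $y$ with conditional probability at most $\Phi(\Phi^{-1}(\alpha)+b\epsilon/c)$. This function of $\alpha$ is concave and increasing, so Jensen's inequality proves claim 2.

When $G(x)=x$, the condition $P_t\mathbf 1_{A_y}(\theta)\ge1/2$ is equivalent to $e^{-t}\langle y,\theta\rangle\ge\sqrt{2k}\,|y|$. Taking $b=e^\tau\sqrt{2k}+r$ proves the last assertion. ∎

*Proof of Corollary 5.2.* Theorem 4.1 gives
$$k^*\le\log2+\frac1{2\epsilon^2}\Big(c\,t_\omega+\sqrt{2(c+\epsilon^2)\log(1/\beta)}\Big)^2 .$$
Conversely, suppose $\frac\epsilon c\sqrt{2k}\le t_\omega-\sqrt{2\log(4c)}$, and apply Theorem 5.1 with $r=0$. The poison survives with probability at least $1/2-o(1)$. Some colluder is flagged with probability at most $1/4+o(1)$. Since $\beta<1/4$, Property 2 fails. Thus, for small $\omega$,
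$$k^*\ge\frac{c^2}{2\epsilon^2}\Big(t_\omega-\sqrt{2\log(4c)}\Big)^2 .$$
Both bounds are asymptotic to $c^2\epsilon^{-2}\log(1/\omega)$. ∎

*Proof of Proposition 5.5.* In case 1, reduce $\delta^p+\delta^w$ modulo $2\epsilon_p$ in each coordinate, and call the result $y$. Let the model respond to the poisons within circular distance $\epsilon_w$ of $y$ in every coordinate. This set contains $\delta^p$ and has probability $(\epsilon_w/\epsilon_p)^d$. The vector $y$ is uniform and independent of the key. The detector's input therefore has the same law as for a model built without any copy, and Property 1 applies.

In case 2, taking signs recovers $\delta^p$ exactly. Let the model respond to this poison alone, which has probability $2^{-d}$. This model is a function of $\theta$, so Property 1 applies again. ∎
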